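# A Mean-Value Proof of Conditional Neyman Orthogonality for Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional distributional treatment effects (CDTEs) describe how a treatment changes a quantile, a tail average or another risk measure, given covariates. Kallus and Oprescu (2023) learn them by regressing a pseudo-outcome on covariates. Their guarantees rest on one theorem, which says that the conditional bias of the pseudo-outcome is quadratic in the nuisance errors. We give a short proof that uses no second-order expansion. The scalar mean value theorem factors the bias exactly, and the three terms of the bound are read off the factorization. The proof covers all their moment statistics, keeps their pattern of error products, and needs weaker assumptions. One correction is unavoidable: with $L_2$ norms on both sides, as printed, the theorem is false even for conditional means. We prove the inequality pointwise in the covariates, and hence for every choice of Lebesgue exponents for which it is valid.

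## 1 INTRODUCTION

A treatment that helps on average can still worsen the poorest outcomes, and this risk may vary from person to person. Kallus and Oprescu (2023), henceforth KO, estimate such effects for any statistic defined by a moment equation. They correct a preliminary estimate by a weighted moment residual and regress the result on covariates.

Their central result is *conditional Neyman orthogonality* (KO, Theorem 1), on which their three other theorems depend. It bounds the conditional bias of the corrected estimate by pairwise products of nuisance errors. Their proof expands every coordinate of the moment function twice, once to first order and once to second order. It then cancels the linear terms and bounds a triple sum of Hessian entries.

We avoid these expansions by noting that the pseudo-outcome involves only one linear combination of the moments. That combination is a scalar function that vanishes at the truth, so the mean value theorem linearizes it with no remainder. The bias in each treatment arm becomes

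$$
\big(\alpha^{*\top}J^*-w\,\alpha^\top\bar J\big)(\nu-\nu^*).
$$

Here $\nu-\nu^*$ is the preliminary error, $w$ is a ratio of propensities, $\alpha$ is the weight vector, and $\bar J$ is a Jacobian at an intermediate point. The first factor vanishes when $(w,\alpha,\bar J)=(1,\alpha^*,J^*)$. Changing these three quantities one at a time gives the three terms of the theorem.

We also correct the norms. KO bound the $L_2$ norm of the bias by products of $L_2$ errors, and we give a counterexample that meets all their assumptions. Their right-hand side does bound the $L_1$ norm of the bias. Their left-hand side is bounded by the same products taken in $L_4$.

## 2 PROBLEM SETUP

An observation $Z=(X,A,Y)$ comprises covariates, a treatment $A\in\{0,1\}$ and a real outcome. Let $e^*(x)=\mathbb P(A=1\mid X=x)$. Under consistency, unconfoundedness and overlap, the law of $Y$ given $X=x,A=a$ equals that of the potential outcome $Y(a)$ given $X=x$. This supplies the causal interpretation, but our results concern only the law of $Z$.

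**Notation.** A star marks a true value, and $\Delta g=g-g^*$ is the error of a candidate $g$. We write $\|\cdot\|_p$ for the $L_p$ norm under the law of $X$, with $0\cdot\infty=0$. Conditional expectations are integrals against fixed regular conditional laws. The indices $i,j,l$ range over $1,\dots,m+1$. We usually omit the argument $x$.

## 3 CONDITIONAL DISTRIBUTIONAL TREATMENT EFFECTS

We use the framework of KO.

**Definition 1 (CDTE).** Fix $m\ge0$ and $\rho:\mathbb R\times\mathbb R^{m+1}\to\mathbb R^{m+1}$, and put

$$
M_a(x,v)=\mathbb E[\rho(Y,v)\mid X=x,A=a].
$$

Let $\nu_a^*(x)$ be a solution of $M_a(x,\nu_a^*(x))=0$, and let $\kappa_a^*(x)$ be its first coordinate. Then $\operatorname{CDTE}=\kappa_1^*-\kappa_0^*$.

The solution need not be unique. Means correspond to $\rho(y,\kappa)=\kappa-y$, and $\tau$-quantiles to $\rho(y,q)=\tau-\mathbb I[y\le q]$. Super-quantiles and $f$-risks require auxiliary coordinates and are described in Appendix B.

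## 4 RELATED LITERATURE

**Bias of pseudo-outcomes.** For means, the conditional bias is an exact product of errors, which underlies the DR-Learner (Kennedy, 2023). For medians, Leqi and Kennedy (2021, Corollary 1) write the remainder as the median error times a sum of three terms, one of which contains a derivative of the density. This is the closest precedent for our factorization. Oprescu et al. (2023, Theorem 1) obtain a pointwise bound in a super-quantile problem, using tools from KO and from Dorn et al. (2021). For general moment equations, the only earlier proof we know is that of KO. We share its initial conditioning step and its use of the inverse Jacobian, and we replace its expansions.

**One-step estimators.** Linearizing an estimating equation at an intermediate point, and comparing the slope with an approximate inverse, is a classical device. Versions of it appear in analyses of Newton's method (Ortega and Rheinboldt, 1970), one-step estimators (van der Vaart, 1998, Section 5.7) and the debiased lasso (van de Geer et al., 2014). Our contribution is to show that one scalar use of it gives the whole of KO's bound, including its pattern of products.

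**Norms of nuisance errors.** Products of $L_2$ errors are standard for averaged estimands (Chernozhukov et al., 2018). Other analyses use $L_4$ errors or moment comparisons (Mackey et al., 2018; Foster and Syrgkanis, 2023), or keep the norm of the product (Whitehouse et al., 2024). The distinction is thus well known. We show that it matters for KO's statement.

## 5 THE PSEUDO-OUTCOME AND ITS BIAS

Let $J_a(x,v)$ be the Jacobian of $M_a(x,v)$ in $v$, and let $J_a^*(x)=J_a(x,\nu_a^*(x))$. Let $\alpha_a^{*\top}$ be the first row of $(J_a^*)^{-1}$.

**Definition 2 (Pseudo-Outcome, after KO).** Given measurable candidates $e,\alpha_a,\nu_a$, with $\kappa_a$ the first coordinate of $\nu_a$, set

$$
\psi(Z,e,\alpha,\nu)=\kappa_1(X)-\kappa_0(X)-\frac{A-e(X)}{e(X)(1-e(X))}\,\alpha_A(X)^\top\rho(Y,\nu_A(X)).
$$

Its conditional bias is

$$
b(x)=\mathbb E\big[\psi(Z,e,\alpha,\nu)-\psi(Z,e^*,\alpha^*,\nu^*)\mid X=x\big].
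$$

By the moment equation, $\psi$ has conditional mean $\operatorname{CDTE}$ at the true nuisances. A regression of $\psi(Z,e,\alpha,\nu)$ on $X$ therefore targets $\operatorname{CDTE}+b$. We treat the candidates as fixed functions, as one may after conditioning on the sample used to fit them.

## 6 GUARANTEES FOR LEARNING

We bound $b$ under the following conditions.

**Assumption 1 (Boundedness).** Let $\Xi$ be a set of candidates. There are constants $c_1,c_4>0$ and $c_2,c_3\ge0$, and matrices $G,H\in\{0,1\}^{(m+1)\times(m+1)}$, with the following property. For each $(e,\alpha,\nu)\in\Xi$, each $a$, almost every $x$, and every $v$ on the segment $[\nu_a^*(x),\nu_a(x)]$, the map $M_a(x,\cdot)$ is differentiable at $v$, and

- (i) $e,e^*\in[c_1,1-c_1]$;
- (ii) $|J_{a,ij}(v)|\le c_2G_{ij}$;
- (iii) $|J_{a,ij}(v)-J^*_{a,ij}|\le c_3\sum_lH_{jl}|\Delta\nu_{a,l}|$;
- (iv) $|\det J_a^*|\ge c_4$.

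KO's Assumption 1 implies ours, with the same constants and matrices. It consists of (i), (ii) and the bounds

$$
|\partial_lJ_{a,ij}(v)|\le c_3H_{jl},\qquad \det J_a(v)>c_4,\qquad |\rho_i(Y,v)|\le c_5 \tag{1}
$$

on the same segment, where $M_a$ is twice differentiable, as their Taylor expansions require. The first bound gives (iii), because $u\mapsto J_{a,ij}(\nu_a^*+u\Delta\nu_a)$ then has derivative at most $c_3\sum_lH_{jl}|\Delta\nu_{a,l}|$ in absolute value on $[0,1]$. The second gives (iv). The third is not needed once $M_a$ exists.

**Theorem 1 (Conditional Neyman Orthogonality).** *Under Assumption 1, put $C=c_1^{-1}\max\{1,\ c_2,\ (m+1)!\,c_2^mc_3/c_4\}$. For each $(e,\alpha,\nu)\in\Xi$ and almost every $x$,*

$$
|b|\le C\sum_{a=0}^1\Big(|\Delta\kappa_a||\Delta e|+\sum_{i,j}G_{ij}|\Delta\alpha_{a,i}||\Delta\nu_{a,j}|+\sum_{i,j}H_{ij}|\Delta\nu_{a,i}||\Delta\nu_{a,j}|\Big). \tag{2}
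$$

*Consequently, $\|b\|_p\le C\,\mathcal E_{s,t}$ for all $p,s,t\in[1,\infty]$ with $1/s+1/t\le1/p$, where*

$$
\mathcal E_{s,t}=\sum_{a=0}^1\Big(\|\Delta\kappa_a\|_s\|\Delta e\|_t+\sum_{i,j}G_{ij}\|\Delta\alpha_{a,i}\|_s\|\Delta\nu_{a,j}\|_t+\sum_{i,j}H_{ij}\|\Delta\nu_{a,i}\|_s\|\Delta\nu_{a,j}\|_t\Big).
$$

The proof is in Appendix A.1. The errors need not be small, and the candidate $\alpha$ need not be bounded. Once the statistic, and hence $m$, is fixed, $C$ depends only on $c_1,\dots,c_4$.

KO's error term is exactly $\mathcal E_{2,2}$. Theorem 1 gives

$$
\|b\|_1\le C\,\mathcal E_{2,2},\qquad \|b\|_2\le C\min\{\mathcal E_{4,4},\,\mathcal E_{2,\infty},\,\mathcal E_{\infty,2}\}.
$$

The printed statement is $\|b\|_2\lesssim\mathcal E_{2,2}$. KO's calculation at a fixed $x$ supports (2), and that inequality should be credited to them. However, when they take norms of their terms $\Lambda_1$ and $\Lambda_2$, they use $\|fg\|_2\le\|f\|_2\|g\|_2$, which fails in general. No other argument can close this gap.

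**Theorem 2 (Sharpness of the Exponents).** *There are a law of $Z$, a moment function $\rho$ and a set $\Xi$ satisfying (i), (ii) and (1) such that*

$$
\sup_{\Xi}\ \|b\|_p/\mathcal E_{s,t}=\infty\qquad\text{whenever }p,s,t\in[1,\infty]\text{ and }1/s+1/t>1/p.
$$

*This includes $p=s=t=2$.*

Thus Theorem 1 contains every inequality $\|b\|_p\lesssim\mathcal E_{s,t}$ that follows from KO's assumptions.

**Remark 1.** The printed inequality does hold under a moment comparison of the kind used by Foster and Syrgkanis (2023). If each coordinate $g$ of the nuisance errors satisfies $\|g\|_4\le K\|g\|_2$, then $\|b\|_2\le C\mathcal E_{4,4}\le CK^2\mathcal E_{2,2}$.

Theorem 1 controls how far nuisance errors move the best predictor in a class.

**Corollary 3 (Best-in-Class Predictions).** *In the setting of Theorem 1, let $\Pi$ be the projection onto a nonempty closed convex subset of $L_2$. If $\operatorname{CDTE}\in L_2$ and $\mathcal E_{4,4}<\infty$, then*

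$$
\|\Pi(\operatorname{CDTE}+b)-\Pi(\operatorname{CDTE})\|_2\le C\,\mathcal E_{4,4}.
$$

KO's learning guarantees (their Theorems 2 and 3) use orthogonality only to bound $\|b\|_2$. That step is valid with $\mathcal E_{4,4}$ in place of $\mathcal E_{2,2}$.

## 7 GUARANTEES FOR INFERENCE

When the final regression is least squares on features $\phi(X)$, the bias enters the population normal equations through $\mathbb E[b(X)\phi(X)]$.

**Corollary 4 (Bias of Linear Projections).** *In the setting of Theorem 1, each feature $\phi_k$ satisfies*

$$
\mathbb E|b(X)\phi_k(X)|\le C\min\big\{\|\phi_k\|_\infty\,\mathcal E_{2,2},\ \|\phi_k\|_2\,\mathcal E_{4,4}\big\}.
$$

This is the only term for which KO's inference guarantee (their Theorem 4) uses orthogonality. Their rate conditions give $\mathcal E_{2,2}=o_p(n^{-1/2})$ at sample size $n$. For bounded features, the term is therefore negligible under their original $L_2$ conditions.

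## 8 CONCLUDING REMARKS

Conditional Neyman orthogonality for moment statistics follows from an exact linearization of one scalar function. Its three terms are the errors in the propensity ratio, the weight vector and the Jacobian. Appendix B applies the same identity to KO's three examples. Our results concern the conditional bias, and we have not revisited the sampling-error arguments in KO's Theorems 2–4.

## A PROOFS OF MAIN THEOREMS

### A.1 Proof of Theorem 1

Fix an $x$ at which Assumption 1 holds, and put $w_1=e^*/e$ and $w_0=(1-e^*)/(1-e)$. Conditioning on $A$ gives $b=b_1-b_0$, where

$$
b_a=\Delta\kappa_a-w_a\,\alpha_a^\top M_a(\nu_a).
$$

Fix $a$ and drop it from the notation, except in $b_a$. The scalar function $u\mapsto\alpha^\top M(\nu^*+u\Delta\nu)$ vanishes at $u=0$. By the mean value theorem on $[0,1]$,

$$
b_a=\Delta\kappa-w\,\alpha^\top\bar J\,\Delta\nu,\qquad\text{where }\bar J=J(\bar\nu)\text{ for some }\bar\nu\in[\nu^*,\nu]. \tag{3}
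$$

Since $\alpha^{*\top}$ is the first row of $(J^*)^{-1}$, we have $\Delta\kappa=\alpha^{*\top}J^*\Delta\nu$. Hence

$$
\begin{aligned}
b_a&=\big(\alpha^{*\top}J^*-w\,\alpha^\top\bar J\big)\Delta\nu\\
&=(1-w)\,\Delta\kappa\;-\;w\,\Delta\alpha^\top\bar J\,\Delta\nu\;-\;w\,\alpha^{*\top}(\bar J-J^*)\,\Delta\nu .
\end{aligned}
$$

By (i), $|1-w|\le|\Delta e|/c_1$ and $0<w\le1/c_1$. Applying (ii) to the second term and (iii) to the third yields

$$
c_1|b_a|\le|\Delta\kappa||\Delta e|+c_2\sum_{i,j}G_{ij}|\Delta\alpha_i||\Delta\nu_j|+c_3\Big(\sum_i|\alpha_i^*|\Big)\sum_{j,l}H_{jl}|\Delta\nu_j||\Delta\nu_l|.
$$

Each $\alpha_i^*$ is a cofactor of $J^*$ divided by $\det J^*$, so $|\alpha_i^*|\le m!\,c_2^m/c_4$ by (ii) and (iv). Summing over $a$ proves (2).

The point $\bar\nu$ does not appear in (2), so it need not be chosen measurably in $x$. The norm bound follows from the triangle inequality and Hölder's inequality $\|fg\|_p\le\|f\|_s\|g\|_t$, which holds on a probability space when $1/s+1/t\le1/p$. ∎

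### A.2 Proof of Theorem 2

Let $X\sim\mathrm{Unif}[0,1]$, $A\sim\mathrm{Bernoulli}(1/2)$ and $Y\sim\mathrm{Unif}[-1,1]$ be independent, with $Y(0)=Y(1)=Y$. Take $m=0$ and $\rho(y,\kappa)=\kappa-y$. Then $M_a(v)=v$, $J_a=1$, $\kappa_a^*=0$, $\alpha_a^*=1$ and $e^*=1/2$.

For $0<\varepsilon\le1/4$, put $g_\varepsilon(x)=\varepsilon\,\mathbb I[x\le\varepsilon]$. Let $\Xi$ consist of the candidates

$$
e=\tfrac12-g_\varepsilon,\qquad\kappa_1=g_\varepsilon,\qquad\kappa_0=0,\qquad\alpha_0=\alpha_1=1.
$$

Conditions (i), (ii) and (1) hold with $G=1$, $H=0$ and $(c_1,\dots,c_5)=(\tfrac14,1,0,\tfrac12,2)$. The bias is

$$
b=\Big(1-\frac{e^*}{e}\Big)g_\varepsilon=-\frac{g_\varepsilon^2}{1/2-g_\varepsilon}.
$$

Thus $\|b\|_p\ge2\varepsilon^{2+1/p}$, whereas $\mathcal E_{s,t}=\varepsilon^{2+1/s+1/t}$. The ratio is at least $2\varepsilon^{1/p-1/s-1/t}$, which diverges as $\varepsilon\to0$ when $1/s+1/t>1/p$. ∎

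For $p=s=t=2$ the ratio is at least $2/\sqrt\varepsilon$, even though every nuisance error tends to zero uniformly.

### A.3 Proofs of Corollaries 3 and 4

Projection onto a nonempty closed convex subset of a Hilbert space is $1$-Lipschitz. The left side of Corollary 3 is therefore at most $\|b\|_2\le C\mathcal E_{4,4}$.

For Corollary 4, Hölder's inequality bounds $\mathbb E|b\phi_k|$ by both $\|\phi_k\|_\infty\|b\|_1$ and $\|\phi_k\|_2\|b\|_2$. Apply Theorem 1 to each. ∎

## B APPLICATIONS OF THE MEAN-VALUE IDENTITY

Identity (3) requires only that $M$ be differentiable along the segment, so it can be evaluated directly in examples. We fix $x$ and $a$ and assume (i). In B.1 and B.2, $Y$ has a continuous conditional density $f$, and $\bar q$ lies between $q^*$ and $q$.

### B.1 Bias for Conditional Quantiles

Take $\rho(y,q)=\tau-\mathbb I[y\le q]$ and $\alpha=-1/g$, where $g>0$ is a candidate for $f(q^*)$. Then $\bar J=-f(\bar q)$, and (3) reads

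$$
b_a=\Big(1-w\frac{f(\bar q)}{g}\Big)\Delta q=\Big(1-w+w\,\frac{g-f(\bar q)}{g}\Big)\Delta q.
$$

If $|f(y)-f(q^*)|\le K|y-q^*|^\gamma$ for some $\gamma\in(0,1]$, it follows that

$$
c_1|b_a|\le|\Delta q|\Big(|\Delta e|+\frac{|g-f(q^*)|+K|\Delta q|^\gamma}{g}\Big).
$$

The case $\gamma=1$ gives the products found by Leqi and Kennedy (2021) and by KO. No derivative of the density is needed.

### B.2 Bias for Conditional Super-Quantiles

Suppose $Y$ is conditionally integrable, and take

$$
\rho(y,\mu,q)=\Big(\frac{y\,\mathbb I[y\ge q]}{1-\tau}-\mu,\ \ \tau-\mathbb I[y\le q]\Big),\qquad\alpha^\top=\Big(-1,\ \frac{q}{1-\tau}\Big).
$$

Then

$$
\bar J=\begin{pmatrix}-1&-\bar qf(\bar q)/(1-\tau)\\0&-f(\bar q)\end{pmatrix},\qquad b_a=(1-w)\Delta\mu+\frac{wf(\bar q)}{1-\tau}(q-\bar q)\,\Delta q.
$$

Since $0\le(q-\bar q)\Delta q\le(\Delta q)^2$,

$$
c_1|b_a|\le|\Delta\mu||\Delta e|+\frac{\sup f}{1-\tau}(\Delta q)^2.
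$$

This recovers KO's products. It also shows that the quantile error contributes a nonnegative bias, a property exploited by Dorn et al. (2021) and Oprescu et al. (2023).

### B.3 Bias for Conditional $f$-Risks

In its dual form, an $f$-risk is $R^*=\min_hL(h)$, where $L(h)=\mathbb E[\ell(Y,h)\mid X=x,A=a]$ for a known loss $\ell$ and dual variables $h=(\beta,\lambda)$. The moment function is $\rho=(\ell-R,\nabla_h\ell)$, and $\alpha^\top=(-1,0,0)$.

Suppose the minimizer $h^*$ is interior, and that $L$ is differentiable with a $K$-Lipschitz gradient on $[h^*,h]$. Since $\alpha^\top M(R,h)=R-L(h)$, identity (3) gives

$$
b_a=(1-w)\Delta R+w\,\nabla L(\bar h)^\top\Delta h
$$

for some $\bar h\in[h^*,h]$. Because $\nabla L(h^*)=0$,

$$
c_1|b_a|\le|\Delta R||\Delta e|+K\big((\Delta\beta)^2+(\Delta\lambda)^2\big).
$$
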